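# Global solutions of the nonconvex error-corrected estimator in multi-response errors-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correcting least squares for noisy or missing covariates makes the loss indefinite once the covariates outnumber the observations. In multi-response regression with a nuclear norm penalty, the resulting program has been regarded as intractable, and existing algorithmic guarantees rely on restricted strong convexity. We show that the program has a hidden convexity and locate its limits. First, under the usual choice of the regularization parameter, every stationary point is a global solution, and the proximal gradient method reaches the optimal value at a dimension-free rate. No restricted strong convexity, rank or sample size condition is needed. Second, for arbitrary data and tuning, one semidefinite program and a rank-one correction produce a matrix at least as good as the global solution. The radius of the side constraint is enlarged by a factor that is at most 3 and tends to 2 as the negative curvature vanishes. Third, the same task is strongly NP-hard for every factor below 2, however small the negative curvature. Both positive results fail for the corrected Lasso unless P = NP.

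## 1 Introduction

Covariates in large regression problems are often measured with error or only partly recorded. Methods designed for clean data are then biased. The standard remedy replaces the Gram matrix by an unbiased surrogate. In high dimensions this surrogate has negative eigenvalues, so the corrected estimator solves a nonconvex program.

For a single response and a sparse coefficient vector, Loh and Wainwright [11, 12] showed that gradient methods come within statistical precision of the global solutions. Their analysis rests on restricted strong convexity (RSC), as in [1]. Under RSC and further conditions, the stationary point is unique [13]. Other authors change the estimator to avoid the nonconvexity, as in the matrix uncertainty selector [17] and CoCoLasso [4].

Li and Wu [9] treated multiple responses and a low-rank coefficient matrix; see also [10, 20]. They minimize a corrected quadratic loss plus a nuclear norm penalty over a nuclear norm ball. They state, without proof, that a global solution cannot in general be found in polynomial time. They therefore show that under RSC the proximal gradient method approaches a neighborhood of one.

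For this program, however, RSC is only a lower bound on the smallest eigenvalue of the surrogate (Lemma 1). When the effective rank is at least one, the hypotheses of the algorithmic theorem in [9] force the program to be strongly convex. This leaves open the question that motivates that work: can the estimator be computed when the surrogate is indefinite?

We answer it in three parts.

- Under the tuning rule of [9], and without RSC, the objective error at every feasible point is at most 16 times its stationarity gap. Hence the proximal gradient method attains the global optimum (Theorem 1).
- For all data and all tuning parameters, the global optimal value can be matched in polynomial time if the radius is enlarged by a factor between 2 and 3 (Theorem 2).
- Every factor below 2 is strongly NP-hard, and so is the original program (Theorem 3). As the negative curvature tends to zero, this makes both the tuning condition of Theorem 1 and the factor of Theorem 2 sharp.

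Section 2 sets up the problem and Section 3 states the main results. Section 4 treats additive noise and missing data, and Section 5 concludes. Proofs are in the Appendix.

The closest optimization results known to us concern the trust-region subproblem [14], which covers one response, and quadratic matrix programs with few quadratic constraints [3]. A nuclear norm ball is not of that form. Approximation algorithms for indefinite quadratic programming [5] assume polyhedral constraints and a fixed number of negative eigenvalues. We use the stationarity gap of [7] and the semidefinite description of the nuclear norm [16]. Exceeding a budget by one item is a familiar rounding guarantee [18]. Our reduction starts from the Motzkin–Straus theorem [15]. It encodes a two-party protocol in a quadratic form, an idea from Hamiltonian complexity [2].

We write $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the nuclear, operator and Frobenius norms, and $\|\cdot\|$ for the Euclidean norm. The trace inner product is $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, the semidefinite order is $\preceq$, and $x_+=\max\{x,0\}$.

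## 2 Problem setup

### 2.1 Model setting

Let $Y=X\Theta^*+\epsilon$, where $X\in\mathbb R^{n\times d_1}$ and $\Theta^*\in\mathbb R^{d_1\times d_2}$. We observe $Y$ and a corrupted version $Z$ of $X$ of one of two types.

(a) *Additive noise.* $Z=X+W$, where the rows of $W$ have known covariance $\Sigma_w$.

(b) *Missing data.* Each entry of $X$ is independently replaced by zero with probability $\rho<1$. We put $\tilde Z=Z/(1-\rho)$.

The matrices $X$, $W$, $\epsilon$ and the missingness pattern are independent. The three matrices have i.i.d. centered Gaussian rows, and those of $X$ have covariance $\Sigma_x$. These assumptions are used only in Section 4.

### 2.2 Error-corrected M-estimators

The surrogates of [9, 11] in the two cases are
$$\hat\Gamma=\frac{Z^\top Z}{n}-\Sigma_w,\qquad \hat\Upsilon=\frac{Z^\top Y}{n},\tag{1}$$
$$\hat\Gamma=\frac{\tilde Z^\top\tilde Z}{n}-\rho\operatorname{diag}\Big(\frac{\tilde Z^\top\tilde Z}{n}\Big),\qquad \hat\Upsilon=\frac{\tilde Z^\top Y}{n}.\tag{2}$$
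For $\lambda,\omega>0$, define
$$\mathcal L(\Theta)=\tfrac12\langle\hat\Gamma\Theta,\Theta\rangle-\langle\hat\Upsilon,\Theta\rangle,\qquad \Psi(\Theta)=\mathcal L(\Theta)+\lambda\|\Theta\|_*.$$
The estimator $\hat\Theta$ is a global solution of
$$\Psi^\star(\omega)=\min_{\Theta\in\mathbb S}\Psi(\Theta),\qquad \mathbb S=\{\Theta:\|\Theta\|_*\le\omega\}.\tag{3}$$

We allow any symmetric $\hat\Gamma$ and any $\hat\Upsilon$. Every such pair has the form (1). Indeed, take $n=d_1$ and $\Sigma_w=\sigma_w^2I$ with $\hat\Gamma+\Sigma_w\succ0$, and set $Z=\sqrt n(\hat\Gamma+\Sigma_w)^{1/2}$ and $Y=nZ^{-1}\hat\Upsilon$.

### 2.3 Regularity conditions

The RSC condition with parameters $\alpha_1,\tau>0$ requires $\langle\hat\Gamma\Delta,\Delta\rangle\ge\alpha_1\|\Delta\|_F^2-\tau\|\Delta\|_*^2$ for all $\Delta$.

**Lemma 1.** *RSC holds if and only if $\lambda_{\min}(\hat\Gamma)\ge\alpha_1-\tau$.*

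*Proof.* Rank-one matrices give necessity. The inequality $\|\Delta\|_F\le\|\Delta\|_*$ gives sufficiency. ∎

Theorem 2 of [9] assumes $128\tau R_q\lambda^{-q}\le\alpha_1$, where $R_q\lambda^{-q}$ is the effective rank. If that rank is at least one, Lemma 1 gives $\hat\Gamma\succ0$.

We use only the following quantities:
$$g=(-\lambda_{\min}(\hat\Gamma))_+,\qquad \nu=\frac{g\omega}{\lambda},\qquad \chi=\frac{\|\hat\Upsilon-\hat\Gamma\Theta^*\|_{\rm op}}{\lambda}.\tag{4}$$
Thus $\nu$ and $\chi$ measure the negative curvature and the noise relative to $\lambda$. If $g>0$, then $\Psi$ is strictly concave along some ray from the origin, so (3) is nonconvex.

## 3 Main results

All results in this section are deterministic. For $\Theta\in\mathbb S$, define the stationarity gap
$$\mathcal G(\Theta)=\max_{\Theta'\in\mathbb S}\big\{\langle\nabla\mathcal L(\Theta),\Theta-\Theta'\rangle+\lambda\|\Theta\|_*-\lambda\|\Theta'\|_*\big\}.$$
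A point is *stationary* if its gap is zero. Every local minimizer is stationary. The next lemma is a counterpart, for the nuclear norm, of the trust-region optimality condition [14].

**Lemma 2.** *Let $\Theta\in\mathbb S$, $\mu=\max\{\lambda,\|\nabla\mathcal L(\Theta)\|_{\rm op}\}$ and $G=-\nabla\mathcal L(\Theta)/\mu$. Suppose that*
$$\hat\Gamma+\vartheta\,\frac{\mu}{\omega}\,(I-GG^\top)\succeq0\tag{5}$$
*for some $\vartheta\in(0,1]$. If $\Theta$ is stationary, then it is a global solution. If $\vartheta<1$, then $\Psi(\Theta)-\Psi^\star(\omega)\le\mathcal G(\Theta)/(1-\vartheta)$.*

### 3.1 Global convergence of the proximal gradient method

The algorithm studied in [9] is
$$\Theta^{t+1}=\arg\min_{\Theta\in\mathbb S}\Big\{\langle\nabla\mathcal L(\Theta^t),\Theta\rangle+\frac v2\|\Theta-\Theta^t\|_F^2+\lambda\|\Theta\|_*\Big\}.\tag{6}$$

**Theorem 1.** *Let $\Theta^*\in\mathbb S$, and suppose that one of the following holds:*
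$$\text{(a)}\ \ \max\{\chi,\nu\}\le\tfrac14,\qquad\qquad\text{(b)}\ \ \chi+4\sqrt\nu\le1.$$
*Then*
$$\Psi(\Theta)-\Psi^\star(\omega)\le16\,\mathcal G(\Theta)\qquad\text{for all }\Theta\in\mathbb S.\tag{7}$$
*In particular, every stationary point of (3) is a global solution. For any $\Theta^0\in\mathbb S$ and any positive $v\ge\|\hat\Gamma\|_{\rm op}$, the iterates (6) satisfy*
$$\Psi(\Theta^t)-\Psi^\star(\omega)\le\frac{2048\,v\,\omega^2}{t},\qquad t\ge1.\tag{8}$$

**Remark 1.** (i) The tuning in Theorem 2 of [9], with the deviation condition used in its proof, gives $\chi\le1/4$ and $\lambda\ge4\tau\omega$. Since $g\le\tau$ by Lemma 1, it implies (a). We have dropped the further condition that forces convexity, and the limit in (8) is the exact optimal value. The rate is sublinear, as it generally is for this method on convex problems without strong convexity.

(ii) Condition (5) does not involve $\Theta^*$. One eigenvalue computation therefore certifies the output of the algorithm.

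### 3.2 A polynomial-time algorithm for arbitrary data

We now remove all assumptions. Fix $\sigma\in(0,\omega]$, and let $\Psi^\star(\omega,\sigma)$ be the minimum of $\Psi$ over those $\Theta\in\mathbb S$ with $\|\Theta\|_{\rm op}\le\sigma$. Note that $\Psi^\star(\omega,\omega)=\Psi^\star(\omega)$. Define
$$s(x)=\frac{2}{1+\sqrt{(1-x)_+}}\in[1,2],\qquad x\ge0.$$

After substituting $\sigma\Theta$ for $\Theta$, we may assume $\sigma=1$. Consider the semidefinite program
$$\begin{aligned}\min_{\Theta,P,A,B}\quad&\tfrac12\operatorname{tr}(\hat\Gamma P)-\langle\hat\Upsilon,\Theta\rangle+\tfrac\lambda2(\operatorname{tr}A+\operatorname{tr}B)\\ \text{s.t.}\quad&\begin{pmatrix}A&\Theta\\\Theta^\top&B\end{pmatrix}\succeq0,\quad\begin{pmatrix}P&\Theta\\\Theta^\top&I\end{pmatrix}\succeq0,\quad P\preceq A,\quad\operatorname{tr}A+\operatorname{tr}B\le2\omega.\end{aligned}\tag{9}$$
A feasible point with $A\succ0$ is rounded in three steps.

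1. Put $Q=A^{-1}\Theta$ and $V=P-\Theta\Theta^\top$. Let $L=V^{1/2}\Pi$, where $\Pi$ projects onto the negative eigenspace of $V^{1/2}\hat\Gamma V^{1/2}$. Set
$$D=2L\Big(I+\big(I-4L^\top QQ^\top L\big)^{1/2}\Big)^{-1}L^\top.$$
2. Diagonalize $D=\sum_ja_ju_ju_j^\top$ with $a_j>0$. Write $Q^\top u_j=q_jw_j$ with $q_j\ge0$ and $\|w_j\|=1$. Let $m_j=q_j$ if $g<\lambda$, and $m_j=(1+q_j^2)/2$ otherwise. Put $\bar s=\max\{s(g/\lambda),\sum_ja_jm_j\}$.
3. Among $(A-D)Q$ and the matrices $(A-D)Q\pm\bar s\,u_jw_j^\top$, return one with the smallest $\Psi$.

**Theorem 2.** *For any rational $\hat\Gamma,\hat\Upsilon,\lambda,\omega,\sigma$ and any $\varepsilon>0$, solving and rounding (9) gives a matrix $\tilde\Theta$ with*
$$\Psi(\tilde\Theta)\le\Psi^\star(\omega,\sigma)+\varepsilon,\qquad\|\tilde\Theta\|_*\le\omega+s(g\sigma/\lambda)\,\sigma.$$
*The running time is polynomial in the input length and $\log(1/\varepsilon)$. In particular, for $\sigma=\omega$,*
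$$\Psi(\tilde\Theta)\le\Psi^\star(\omega)+\varepsilon,\qquad\|\tilde\Theta\|_*\le(1+s(\nu))\,\omega\le3\omega.\tag{10}$$

**Remark 2.** (i) The factor in (10) is $2+\nu/4+O(\nu^2)$. It is below $2.08$ when $\nu\le1/4$.

(ii) Suppose that (3) has a global solution of nuclear norm at most $\omega/(1+s(\nu))$. Applying the theorem at that radius solves (3) to any accuracy, with no enlargement.

(iii) Recovery bounds for global solutions, such as those in [9], are derived from the inequality $\Psi(\hat\Theta)\le\Psi(\Theta^*)$ and a bound on $\|\hat\Theta\|_*$. By (10), both are always available in polynomial time, up to $\varepsilon$ and a constant factor in the radius.

### 3.3 Computational lower bounds

**Theorem 3.** *Fix $\beta\in[1,2)$ and $\nu_0>0$. Consider integer data $(\hat\Gamma,\hat\Upsilon,\lambda,a)$ written in unary, with $\hat\Gamma$ diagonal,*
$$g\le\nu_0\lambda\qquad\text{and}\qquad\|\hat\Upsilon\|_{\rm op}\le(1+\nu_0)\lambda.$$
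*It is NP-hard to distinguish $\Psi^\star(1)\le a$ from $\Psi^\star(\beta)\ge a+1$.*

**Remark 3.** (i) Taking $\beta=1$ shows that (3) is strongly NP-hard. Unless P = NP, no algorithm polynomial in the input length and $1/\varepsilon$ achieves (10) with a fixed factor below 2. For any bound $\nu>0$ on the curvature ratio, the best factor therefore lies in $[2,1+s(\nu)]$. In the convex case $\nu=0$ it equals 1.

(ii) With $\Theta^*=0$, the hard instances have $\chi\le1+\nu_0$ and $\nu\le\nu_0$. So the constant 1 in condition (b) of Theorem 1 cannot be increased unless P = NP.

The hidden convexity has no analogue for the corrected Lasso. That program is (3) with $d_2=1$ and the nuclear norm replaced by the $\ell_1$ norm. For it, $\chi$ is defined with the $\ell_\infty$ norm.

**Proposition 1.** *For the corrected Lasso and every fixed $\beta\ge1$, it is strongly NP-hard to distinguish $\Psi^\star(\omega)\le a$ from $\Psi^\star(\beta\omega)\ge a+1$. This holds even if $\max\{\chi,\nu\}\le1/4$ for a feasible $1$-sparse vector $\theta^*$.*

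## 4 Consequences for errors-in-variables regression

**Corollary 1.** *Let $\Theta^*\in\mathbb S$. Suppose that*
$$\max\big\{\|\hat\Gamma-\Sigma_x\|_{\rm op},\ \|\hat\Upsilon-\Sigma_x\Theta^*\|_{\rm op}\big\}\le\varepsilon_n\tag{11}$$
*and $\lambda\ge4(1+\omega)\varepsilon_n$. Then the conclusions of Theorem 1 hold, and*
$$\|\Sigma_x^{1/2}(\Theta^t-\Theta^*)\|_F^2\le3\lambda\|\Theta^*\|_*+4096\,v\omega^2/t.$$

Standard concentration results give (11) at every sample size. Below, $\psi(x)=\sqrt x+x$, $u\ge1$, and $C$ is a universal constant.

### 4.1 Additive noise case

Let $\Sigma$ be the covariance of $(Z_{i\cdot},Y_{i\cdot})$ and let $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. By [8], with probability at least $1-e^{-u}$, the sample covariance is within
$$\varepsilon_n=C\|\Sigma\|_{\rm op}\,\psi\big((r(\Sigma)+u)/n\big)$$
of $\Sigma$ in operator norm. Both differences in (11) are blocks of this error, so Corollary 1 applies.

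This includes the regime $r(\Sigma)\ll n\ll d_1$ with $\Sigma_w\succ0$. There $\hat\Gamma$ has at least $d_1-n$ negative eigenvalues. Nevertheless (6) attains the global optimum. For bounded $\omega$ and $\|\Sigma\|_{\rm op}$, and $\lambda$ of order $\varepsilon_n$, the estimator is also consistent in prediction norm.

### 4.2 Missing data case

Now let $\Sigma$ be the covariance of $(X_{i\cdot},Y_{i\cdot})$. Conditioning on the missingness pattern shows that $(\tilde Z_{i\cdot},Y_{i\cdot})$ is sub-Gaussian with variance parameter $K=\|\Sigma\|_{\rm op}/(1-\rho)^2$. By [19, Theorem 6.5], its sample covariance has error at most $CK\psi((d_1+d_2+u)/n)$ with probability at least $1-e^{-u}$. The diagonal correction in (2) at most doubles this error. Hence Corollary 1 applies with
$$\varepsilon_n=2CK\,\psi\big((d_1+d_2+u)/n\big).$$

## 5 Conclusion

The error-corrected nuclear norm program is strongly NP-hard. Yet it has no spurious stationary points when the penalty dominates the noise and the negative curvature, and its optimal value can always be matched in a ball at most three times larger.

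Both thresholds are determined exactly only in the limit $\nu\to0$. For fixed $\nu>0$, we do not know whether the factor $1+s(\nu)$ can be lowered to 2. It would also be useful to obtain Theorem 2 by a first-order method, and to extend Lemma 2 to concave spectral penalties.

## Appendix A. Proof of Theorem 1

*Proof of Lemma 2.* For $\Theta'\in\mathbb S$, let
$$\begin{aligned}\ell(\Theta')&=\langle\nabla\mathcal L(\Theta),\Theta'\rangle+\lambda\|\Theta'\|_*+(\mu-\lambda)\omega\\&=\mu\big(\|\Theta'\|_*-\langle G,\Theta'\rangle\big)+(\mu-\lambda)\big(\omega-\|\Theta'\|_*\big).\end{aligned}$$
Both terms in the second line are nonnegative, because $\|G\|_{\rm op}\le1$. The minimum of $\ell$ is zero. It is attained at $0$ if $\mu=\lambda$, and otherwise at $\omega uw^\top$ for a top singular pair $(u,w)$ of $G$. Hence $\mathcal G(\Theta)=\ell(\Theta)$.

Let $R=(I-GG^\top)^{1/2}$, and take a singular value decomposition $\Theta'=\sum_i\sigma_iu_iw_i^\top$. Since $\sigma_i\le\omega$ and $1-x^2\le2(1-x)$,
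$$\|R\Theta'\|_F^2=\sum_i\sigma_i^2\big(1-\|G^\top u_i\|^2\big)\le2\omega\sum_i\sigma_i\big(1-u_i^\top Gw_i\big)\le\frac{2\omega}{\mu}\,\ell(\Theta').$$
Put $\Delta=\Theta'-\Theta$. Using (5), and applying the last bound to both $\Theta$ and $\Theta'$, we get
$$\begin{aligned}\Psi(\Theta')-\Psi(\Theta)&=\ell(\Theta')-\ell(\Theta)+\tfrac12\langle\hat\Gamma\Delta,\Delta\rangle\\&\ge\ell(\Theta')-\ell(\Theta)-\vartheta\big(\sqrt{\ell(\Theta')}+\sqrt{\ell(\Theta)}\big)^2.\end{aligned}$$
This is nonnegative if $\ell(\Theta)=0$. If $\vartheta<1$, it is at least $-\ell(\Theta)/(1-\vartheta)$, by the inequality $(x+y)^2\le x^2/\vartheta+y^2/(1-\vartheta)$. ∎

*Proof of Theorem 1.* We show that (5) holds with $\vartheta=15/16$ at every $\Theta\in\mathbb S$. Lemma 2 then gives (7).

Let $M=\omega\hat\Gamma/\mu$, so that $M\succeq-\nu I$. Suppose (5) fails. Then some unit vector $u$ satisfies
$$-\nu\le u^\top Mu<-\tfrac{15}{16}(1-q^2),\qquad q:=\|G^\top u\|\le1.\tag{A.1}$$
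In both cases $0<\nu\le1/4$. Hence $1-q^2<4/15$ and $q>4/5$. Put
$$w=G^\top u/q,\qquad z=(\Theta-\Theta^*)w/\omega,\qquad e=(\hat\Upsilon-\hat\Gamma\Theta^*)w/\mu.$$
Then $\|z\|\le2$, $\|e\|\le\chi$, $u^\top Gw=q$ and $Mz=e-Gw$. Evaluating $M+\nu I\succeq0$ at $xu+z$ gives, for every $x>0$,
$$0\le x^2u^\top Mu-2xq+(2xu+z)^\top e-z^\top Gw+\nu\|xu+z\|^2.\tag{A.2}$$

*Case (b).* Here $\sqrt\nu\le1/4$, and (A.1) gives $q\ge1-2\nu$. For $x=\nu^{-1/2}$, the right side of (A.2) is at most
$$2x(\chi-q)+4+\nu(x+2)^2\le4\sqrt\nu-4+(1+2\sqrt\nu)^2\le-\tfrac34.$$
This is a contradiction.

*Case (a).* Replace $\nu$ by $1/4$ in (A.2) and take $x=5/2$. Expanding the square yields
$$0\le\tfrac{25}4u^\top Mu-5q+\tfrac74+z^\top\big(\tfrac54u-Gw\big)+\tfrac{41}{16}.$$
Let $p=1-q\in[0,1/5)$. By (A.1), $u^\top Mu\le-(2p-p^2)+1/60$. Using $2\sqrt y\le\frac52y+\frac25$, we also have
$$z^\top\big(\tfrac54u-Gw\big)\le2\sqrt{\tfrac1{16}+\tfrac52p}\le\tfrac5{32}+\tfrac25+\tfrac{25}4p.$$
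Adding the terms gives $0\le-\frac{13}{480}-\frac54p(1-5p)$, again a contradiction.

It remains to prove (8). Let $\delta_t=\Psi(\Theta^t)-\Psi^\star(\omega)$. Since $\hat\Gamma\preceq vI$, every $\Theta'\in\mathbb S$ satisfies
$$\Psi(\Theta^{t+1})\le\mathcal L(\Theta^t)+\langle\nabla\mathcal L(\Theta^t),\Theta'-\Theta^t\rangle+\tfrac v2\|\Theta'-\Theta^t\|_F^2+\lambda\|\Theta'\|_*.$$
Taking $\Theta'=\hat\Theta$ and using $\hat\Gamma\succeq-vI$ gives $\delta_t\le4v\omega^2$ for all $t\ge1$.

Next let $\bar\Theta$ attain $\mathcal G(\Theta^t)$, and take $\Theta'=\Theta^t+a(\bar\Theta-\Theta^t)$ with $a\in[0,1]$. By convexity of the norm and (7),
$$\delta_{t+1}\le\delta_t-a\delta_t/16+2va^2\omega^2.$$
The choice $a=\delta_t/(64v\omega^2)$ gives $\delta_{t+1}\le\delta_t-\delta_t^2/(2048v\omega^2)$ for $t\ge1$. So $1/\delta_t$ increases by at least $1/(2048v\omega^2)$ at each step, and (8) follows. ∎

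## Appendix B. Proof of Theorem 2

We keep the normalization $\sigma=1$. The following Riccati comparison is used to match second moments.

**Lemma B.1.** *Let $A\succ0$, $H\succeq0$ and $LL^\top\preceq A-AHA$. Then $L^\top HL\preceq I/4$. Moreover, with $f(x)=2/(1+\sqrt{1-4x})$, the matrix $D=Lf(L^\top HL)L^\top$ satisfies*
$$0\preceq D\preceq A,\qquad D-DHD=LL^\top.$$

*Proof.* Let $A'=H^{1/2}AH^{1/2}$ and $V'=H^{1/2}LL^\top H^{1/2}$. The hypothesis gives $I/4-V'\succeq(I/2-A')^2$. This proves the first claim. The equation for $D$ follows from $f(x)-xf(x)^2=1$.

Since the square root is operator monotone,
$$H^{1/2}DH^{1/2}=V'f(V')=I/2-(I/4-V')^{1/2}\preceq I/2-|I/2-A'|\preceq A'.$$
Thus $D\preceq A$ when $H\succ0$. In general, apply this to $(1-\xi)H+\xi A^{-1}$ and $\sqrt{1-\xi}\,L$, which satisfy the hypothesis, and let $\xi\downarrow0$. ∎

*Proof of Theorem 2.* Suppose $\Theta\in\mathbb S$ and $\|\Theta\|_{\rm op}\le1$. Then $P=\Theta\Theta^\top$, $A=P^{1/2}$ and $B=(\Theta^\top\Theta)^{1/2}$ are feasible for (9), with value $\Psi(\Theta)$. So the optimal value of (9) is at most $\Psi^\star(\omega,1)$.

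Now take any feasible point with $A\succ0$, and call its objective value $\mathrm{val}$. We show that exact rounding returns a matrix of objective at most $\mathrm{val}$.

Let $H=QQ^\top$. By construction,
$$LL^\top\preceq V\preceq A-AHA,\qquad L^\top\hat\Gamma L\preceq0,\qquad\operatorname{tr}(\hat\Gamma LL^\top)\le\operatorname{tr}(\hat\Gamma V).$$
Lemma B.1 therefore gives
$$0\preceq D\preceq A,\qquad D\hat\Gamma D\preceq0,\qquad\operatorname{tr}\big(\hat\Gamma(D-DHD)\big)\le\operatorname{tr}(\hat\Gamma V).\tag{B.1}$$
In particular, $\gamma_j:=u_j^\top\hat\Gamma u_j\in[-g,0]$.

Put $\Theta_0=(A-D)Q$ and $\bar m=(\operatorname{tr}A+\operatorname{tr}B)/2\le\omega$. We use the inequality $\|ST\|_*\le(\|S\|_F^2+\|T\|_F^2)/2$ and the Schur complement bound $B\succeq Q^\top AQ$. They give
$$\|\Theta_0\|_*\le\tfrac12\operatorname{tr}\big((A-D)(I+H)\big)\le\bar m-\tfrac12\sum_ja_j(1+q_j^2).\tag{B.2}$$
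Write $s_0=s(g/\lambda)$. Since $q_j\le m_j\le(1+q_j^2)/2$, every candidate in step 3 has nuclear norm at most
$$\omega-\sum_ja_jm_j+\bar s\le\omega+s_0.$$

Let $J$ be a random matrix that equals $\pm\bar s\,u_jw_j^\top$ with probability $a_j(m_j\pm q_j)/(2\bar s)$, and equals zero otherwise. The listed probabilities are nonnegative and sum to at most one. We have
$$\mathbb EJ=DQ,\qquad\mathbb EJJ^\top=\bar s\sum_ja_jm_ju_ju_j^\top,\qquad\mathbb E\|J\|_*=\sum_ja_jm_j.$$
Hence the random candidate $\Theta'=\Theta_0+J$ has mean $\Theta$, and
$$\mathbb E\,\Theta'\Theta'^\top=\Theta\Theta^\top+(D-DHD)+\sum_ja_j(\bar sm_j-1)u_ju_j^\top.$$
By (B.1), (B.2), $\gamma_j\le0$ and $\bar s\ge s_0$,
$$\mathbb E\Psi(\Theta')\le\mathrm{val}+\tfrac12\sum_ja_j\Big[\gamma_j(s_0m_j-1)+\lambda(2m_j-1-q_j^2)\Big].$$

We check that each bracket is nonpositive. If $g\ge\lambda$, it equals $\gamma_jq_j^2\le0$. If $g<\lambda$, it equals $\gamma_j(s_0q_j-1)-\lambda(1-q_j)^2$. This is nonpositive when $s_0q_j\ge1$. Otherwise it is at most
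$$g(1-s_0q_j)-\lambda(1-q_j)^2=-\lambda\big(q_j-\sqrt{1-g/\lambda}\big)^2\le0.$$
So some candidate has objective at most $\mathrm{val}$.

Finally we account for precision. The feasible set of (9) is bounded. It contains a ball of explicit radius around the point $\Theta=0$, $A=2P=bI$, $B=bI$, where $b=\omega/(d_1+d_2)$. The ellipsoid method [6] therefore finds a strictly feasible, rational, $\varepsilon/2$-optimal point in the stated time.

The rounding uses a fixed number of square roots and symmetric eigendecompositions. These can be computed with backward error $2^{-k}$ in time polynomial in $k$ and the input length. The matrix square root is Hölder continuous, so (B.1) and the decompositions in step 2 hold up to errors $2^{\mathrm{poly}-\Omega(k)}$. The argument above uses only these relations, so its conclusions hold with errors of the same form. Take $k$ polynomially large, and shrink the output slightly to restore the norm bound. The total cost in the objective is at most $\varepsilon/2$. ∎

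## Appendix C. Proof of Theorem 3

We reduce from the clique problem. After adding isolated vertices, the graph has vertex set $\{0,1\}^L$, with $N=2^L\ge2$ vertices and adjacency matrix $\mathsf A$. The Motzkin–Straus theorem [15] states that
$$\max\Big\{p^\top\mathsf Ap:\ p\ge0,\ \sum_ip_i=1\Big\}=m:=1-\frac1{\text{clique number}}.\tag{C.1}$$

Fix rationals $\omega>1$, $r<1$ and $c\in(0,1/3]$ such that
$$\beta\omega<1+r,\qquad(1+2c)\,r<1.\tag{C.2}$$
This is where $\beta<2$ is used. Constants $C$, and those implied by $O(\cdot)$, depend only on these choices.

Lemma C.1 encodes the graph in a positive definite quadratic form. Lemma C.2 turns that form into a function of a positive semidefinite matrix whose minimum reveals $m$. Lemma C.3 realizes such functions by program (3).

**Lemma C.1.** *One can construct in polynomial time:*

- *a set $\mathcal X$ of size $O(N^2)$ that contains the vertices;*
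- *coordinate projections $\Pi_0,\dots,\Pi_6$ of $\mathbb R^{\mathcal X}$ with sum $I$, where $\Pi_0$ projects onto the vertices;*
- *matrices $K_1,\dots,K_8\succeq0$ with sum $I$.*

*The quadratic form on symmetric matrices*
$$\mathcal Q(E)=\sum_{a=0}^6\sum_{k=1}^8\frac{\operatorname{tr}(K_kE\,\Pi_aE)}{a+k}$$
*satisfies $C^{-1}\|E\|_F^2\le\mathcal Q(E)\le C\|E\|_F^2$. Its minimum over all $E$ with a given vertex block $E^0$ is*
$$\kappa\sum_{i,j}(1-\eta\mathsf A_{ij})(E^0_{ij})^2.\tag{C.3}$$
*Here $\kappa\in[1/4,1]$ and $\eta\in[N^{-C},N^{-4}]$ are explicit and depend only on $N$.*

*Proof.* The construction imitates a protocol in which vertex $j$ spells its name to vertex $i$. The set $\mathcal X$ has three kinds of states, carrying seven colors in all.

- Each vertex $j$, also written $[j,0]$, has color $0$.
- For $1\le l\le L+1$, the state $[j,l]$ has color $S(l\bmod2,\,j_l)$, where $j_{L+1}:=0$.
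- The state $\langle i,\pi\rangle$ has color $R(|\pi|\bmod2)$. Here $i$ is a vertex, and $\pi$ is either a binary word of length at most $L$ or a word $j0$ with $\mathsf A_{ij}=1$.

Number the last six colors $1,\dots,6$. Write $\operatorname{col}(x)$ for the color of $x$, and let $\Pi_a$ project onto the states of color $a$. To each color we attach a matching on $\mathcal X$.

- Color $0$ matches $i$ with $\langle i,\emptyset\rangle$.
- Color $R(p)$ matches $[j,l]$ with $[j,l+1]$ when $0\le l\le L$ and $l\equiv p\pmod 2$.
- Color $S(p,b)$ matches $\langle i,\pi\rangle$ with $\langle i,\pi b\rangle$ when the latter exists and $|\pi b|\equiv p\pmod 2$.

Define a graph on $\mathcal X^2$ as follows. Either coordinate may move along the matching attached to the color of the other coordinate. This graph has maximum degree two. Let $\mathcal T$ be its adjacency matrix.

Start from a pair of vertices $(i,j)$ and move the first coordinate. The path is then forced:
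$$(\langle i,\emptyset\rangle,[j,0]),\ (\langle i,\emptyset\rangle,[j,1]),\ (\langle i,j_1\rangle,[j,1]),\ (\langle i,j_1\rangle,[j,2]),\ \dots,\ (\langle i,j\rangle,[j,L+1]).$$
It ends there if $\mathsf A_{ij}=0$. Otherwise it ends one step later, at $(\langle i,j0\rangle,[j,L+1])$. Moving the second coordinate first gives a second arm of the same length. So the component of $(i,j)$ is a path centered at $(i,j)$, with $2L+2+\mathsf A_{ij}$ points on each side. It contains no other pair of vertices.

Let $h_a=\frac18\sum_{k=1}^8(a+k)^{-1}$. Then $h_a\le h_0\in(1/3,1/2)$. Let $T_a$ be the symmetric matrix whose $(x,x')$ entry is
$$\sqrt{(h_{\operatorname{col}(x)}+h_a)(h_{\operatorname{col}(x')}+h_a)}$$
if color $a$ matches $x$ with $x'$, and zero otherwise. Then $\|T_a\|_{\rm op}\le1$. Define the $K_k$ by
$$\sum_kK_k=I,\qquad\sum_k\frac{K_k}{a+k}=h_aI-\theta T_a\quad(a=0,\dots,6).$$
This $8\times8$ system is nonsingular. Indeed, if $\sum_kx_k=0$, then $\sum_kx_k/(a+k)$ has a numerator of degree at most six in $a$, so seven zeros force $x=0$. Thus $\|K_k-I/8\|_{\rm op}=O(\theta)$. Fix an absolute rational $\theta\in(0,1/4]$ small enough that every $K_k\succeq0$.

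Put $z_{xy}=(h_{\operatorname{col}(x)}+h_{\operatorname{col}(y)})^{1/2}E_{xy}$. Since $E$ is symmetric,
$$\mathcal Q(E)=\sum_yE_{\cdot y}^\top\big(h_{\operatorname{col}(y)}I-\theta T_{\operatorname{col}(y)}\big)E_{\cdot y}=\tfrac12z^\top(I-\theta\mathcal T)z.$$
As $\|\mathcal T\|_{\rm op}\le2$, the two-sided bound follows.

Now minimize over the entries of $z$ outside the vertex block. The minimizer is unique, hence symmetric. Let $b_0=0$ and $b_{k+1}=1/(1-\theta^2b_k)$. Eliminating both arms from their far ends leaves
$$h_0\sum_{i,j}\big(1-2\theta^2b_{2L+2+\mathsf A_{ij}}\big)(E^0_{ij})^2.$$
For $k\ge1$ we have $1\le b_k\le2$ and $b_{k+1}-b_k=\theta^2b_kb_{k+1}(b_k-b_{k-1})$. Therefore $\theta^{2k}\le b_{k+1}-b_k\le(2\theta)^{2k}$. The lemma follows with
$$\kappa=h_0(1-2\theta^2b_{2L+2}),\qquad\eta=\frac{2\theta^2(b_{2L+3}-b_{2L+2})}{1-2\theta^2b_{2L+2}}.\qquad∎$$

Add one coordinate with basis vector $e$, and extend all matrices by zero. For $\delta>0$, let
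$$B^*=(1+\delta)ee^\top+\delta\sum_aa\,\Pi_a,\qquad\Delta=B-B^*,$$
and define, for $B\succeq0$,
$$F_+(B)=\sum_{k=1}^8\operatorname{tr}\big(K_k\Delta(B+k\delta I)^{-1}\Delta\big)+c\|\Delta e\|^2,\qquad F(B)=F_+(B)-(1+2c)\|\Delta\Pi_0\|_F^2.$$
Let $\varphi(x)=-c^2/(4\kappa(1-\eta x))$.

**Lemma C.2.** *Let $N^3\delta$ be sufficiently small, and consider matrices $B=ee^\top+U$ with $U\succeq0$.*

*(i) If $\operatorname{tr}U\le r$, then $F(B)\ge\delta^3\big(\varphi(m+2\eta)-CN^{3/2}\sqrt\delta\big)$.*

*(ii) Some such $B$ with $\operatorname{tr}U\le CN^2\delta$ has $F(B)\le\delta^3\big(\varphi(m)+CN^{3/2}\sqrt\delta\big)$.*

*Proof.* *Localization.* The bound in (i) is negative, so we may assume $F(B)\le0$. Let $p=\operatorname{tr}(\Pi_0B)$ and $u=\|U\|_{\rm op}\le r$. Since $\Delta\Pi_0=B\Pi_0=U\Pi_0$, we have $F_+(B)\le(1+2c)up$.

On the other hand, $\sum_kK_k=I-ee^\top\succeq\Pi_0$. Jensen's inequality for $x^2/(x+8\delta)$ then gives
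$$F_+(B)\ge\operatorname{tr}\big(\Pi_0B^2(B+8\delta I)^{-1}\big)\ge\frac{p^2}{p+8N\delta}.$$
Thus $p\le(1+2c)u(p+8N\delta)$. By (C.2), $p\le CN\delta u$, and so $F_+(B)\le CN\delta u^2$.

Since $B+8\delta I\preceq3I$, we also have $F_+(B)\ge c\|\Delta\|_F^2$. Hence
$$u\le6\delta+\|\Delta\|_F\le6\delta+C\sqrt{N\delta}\,u,$$
which gives $u\le12\delta$. We conclude that
$$c\|\Delta\|_F^2\le F_+(B)\le CN\delta^3.\tag{C.4}$$

*Expansion.* With the coordinate $e$ first, write
$$\Delta=\begin{pmatrix}\delta^{3/2}\alpha&\delta^{3/2}y^\top\\\delta^{3/2}y&\delta^2E\end{pmatrix}.$$
Suppose $\|\Delta\|_F^2\le CN\delta^3$. Since $B^*+k\delta I\succeq\delta I$, the matrix $(B+k\delta I)^{-1}$ is within a factor $1+O(\sqrt{N\delta})$, in the semidefinite order, of
$$(B^*+k\delta I)^{-1}=\frac{ee^\top}{1+(k+1)\delta}+\frac1\delta\sum_a\frac{\Pi_a}{a+k}.$$
Consequently
$$F_+(B)=\delta^3\big(1+O(\sqrt{N\delta})\big)\big[\mathcal Q(E)+(1+c)\|y\|^2+c\alpha^2\big].$$
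Under (C.4), this shows that $\alpha^2+\|y\|^2+\|E\|_F^2=O(N)$. Whenever that bound holds,
$$\delta^{-3}F(B)=\mathcal Q(E)+(1+c)\|y\|^2-(1+2c)\|\Pi_0y\|^2+c\alpha^2+O(N^{3/2}\sqrt\delta).\tag{C.5}$$

*Lower bound.* The principal submatrix of $U$ on $e$ and the vertices is positive semidefinite. Its Schur complement gives
$$E^0\succeq\bar y\bar y^\top,\qquad\bar y=\Pi_0y/(1+\sqrt\delta\,\alpha)^{1/2}.$$
Let $x=\|\bar y\|^2$ and $w=\|E^0-\bar y\bar y^\top\|_F$. Then $\|E^0\|_F^2\ge x^2+w^2$. By (C.1) and the triangle inequality, $\sum_{i,j}\mathsf A_{ij}(E^0_{ij})^2\le(\sqrt m\,x+w)^2$. So (C.3) yields
$$\mathcal Q(E)\ge\kappa\big[(1-\eta m)x^2-2\eta xw+(1-\eta)w^2\big]\ge\kappa(1-\eta m-2\eta^2)x^2.$$
Also $\|\Pi_0y\|^2=x+O(N^{3/2}\sqrt\delta)$. Therefore (C.5) is at least
$$\kappa(1-\eta m-2\eta^2)x^2-cx-O(N^{3/2}\sqrt\delta).$$
Minimizing over $x$ proves (i).

*Upper bound.* Let $y$ be constant on a maximum clique and zero elsewhere, with $\|y\|^2=c/(2\kappa(1-\eta m))$. Let $E'$ minimize $\mathcal Q$ among matrices with vertex block $yy^\top$. Then $\|E'\|_F=O(1)$ and $\mathcal Q(E')-c\|y\|^2=\varphi(m)$.

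Take $\alpha=0$ and $E=E'+\sqrt\delta\,\Pi_0$. The Schur complement of $U$ with respect to $e$ is
$$\delta\sum_aa\,\Pi_a+\delta^{5/2}\Pi_0+\delta^2(E'-yy^\top).$$
Its vertex block is $\delta^{5/2}I$. Its other diagonal block is at least $\delta I/2$, and its off-diagonal block has norm $O(\delta^2)$. It is therefore positive semidefinite for small $\delta$, so $U\succeq0$. Clearly $\operatorname{tr}U=O(N^2\delta)$, and (C.5) proves (ii). ∎

**Lemma C.3.** *Let*
$$\Phi(B)=\operatorname{tr}(W_0B)+\sum_{k\ge1}\operatorname{tr}\Big(W_k\big[(B-t_kI)^{-1}+t_k^{-1}I\big]\Big)$$
*be a finite sum. Suppose that $W_0$ is symmetric, and that $W_k\succeq0$ and $t_k\notin[0,4)$ for $k\ge1$. Put $M=\|W_0\|_{\rm op}+4\sum_{k\ge1}\|W_k\|_{\rm op}/t_k^2$, and take $\varsigma>0$ with $\varsigma^2M\le1$.*

*Let $\lambda=1$. Let $\hat\Gamma$ be block diagonal with blocks $\gamma_kI$, and let $\hat\Upsilon$ have row blocks $\Upsilon_k$, where*
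$$\gamma_0=0,\quad\Upsilon_0=(I-\varsigma^2W_0)^{1/2},\qquad\gamma_k=-1/t_k,\quad\Upsilon_k=\varsigma W_k^{1/2}/t_k\quad(k\ge1).$$
*Then $\|\hat\Upsilon\|_{\rm op}\le1+\varsigma^2M$, and the following hold.*

*(i) If $\|\Theta\|_*\le2$, then $\Psi(\Theta)\ge\frac{\varsigma^2}2\Phi(B)$ for $B=(\Theta^\top\Theta)^{1/2}$.*

*(ii) If $B\succeq0$ and $\operatorname{tr}B\le2$, then some $\Theta$ has $\Psi(\Theta)\le\frac{\varsigma^2}2\Phi(B)$ and $\|\Theta\|_*\le(1+\varsigma^2M)\operatorname{tr}B$.*

*Proof.* Suppose $\Theta=RB$ with $B\succeq0$, and let $R_k$ be the row blocks of $R$. Then $\|\Theta\|_*\le\frac12\operatorname{tr}B+\frac12\operatorname{tr}(RBR^\top)$. Hence
$$\Psi(\Theta)\le\tfrac12\operatorname{tr}B+\sum_{k\ge0}\Big[\tfrac12\operatorname{tr}\big(R_k(B+\gamma_kB^2)R_k^\top\big)-\operatorname{tr}(\Upsilon_kBR_k^\top)\Big],$$
with equality for the polar decomposition.

If $\operatorname{tr}B\le2$, then $I+\gamma_kB\succeq I/2$. So the right side is convex in $R$, and it is minimized at $R_k=\Upsilon_k(I+\gamma_kB)^{-1}$. By the identity $-B(I-B/t)^{-1}=tI+t^2(B-tI)^{-1}$, the minimum equals $\frac{\varsigma^2}2\Phi(B)$.

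The polar decomposition now gives (i). The minimizing $R$ has $\|R\|_{\rm op}^2\le\sum_k\|R_k\|_{\rm op}^2\le1+\varsigma^2M$, which gives (ii). The same estimate at $B=0$ bounds $\hat\Upsilon$. ∎

*Proof of Theorem 3.* We must decide whether the graph has a clique of size $k_0$, where $2\le k_0\le N$. Put
$$f_0=\delta^3\varphi(1-1/k_0),\qquad\zeta=\frac{\delta^3c^2\eta}{100N^2}.$$
The function $\varphi$ is decreasing, with $|\varphi'|\ge c^2\eta/4$. If the clique exists, then $\delta^3\varphi(m)\le f_0$. If it does not, then $m+2\eta\le1-1/k_0-1/(2N^2)$, and so $\delta^3\varphi(m+2\eta)\ge f_0+12\zeta$.

We choose parameters $\delta,\xi,1/t,\varsigma$ in this order. Each is the reciprocal of a sufficiently large integer that is polynomially bounded in $N$. First choose $\delta$ so that the errors in Lemma C.2 are at most $\zeta$, and so that part (ii) gives $\operatorname{tr}U\le(\omega-1)/2$.

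*Enforcing $B\succeq ee^\top$.* Add another coordinate $e_0$, extend the fixed matrices by zero, and define $F$ by the same formula. Its value is unchanged on matrices whose new row and column vanish. Let $\Lambda=CN^2\delta^{-2}$ bound both $|F|$ and its Lipschitz constant on $\{B\succeq0:\operatorname{tr}B\le2\}$. Put
$$x=e_0+\xi e,\qquad\bar F(B)=F(B)+\Lambda\xi^{-6}\|Bx-\xi e\|^2.$$

Suppose the clique exists. Take $U$ from Lemma C.2(ii), and let $B=ee^\top+SUS^\top$ with $S=I-\xi e_0e^\top$. Since $S^\top x=e_0$, we have $Bx=\xi e$. Also $B$ is within $O(\xi)$ of $ee^\top+U$ in nuclear norm. For small $\xi$, it follows that $\bar F(B)\le f_0+2\zeta$ and $\operatorname{tr}B\le1+\frac34(\omega-1)$.

Suppose the clique does not exist. Let $B\succeq0$ satisfy $\operatorname{tr}B\le\beta\omega$ and $\bar F(B)\le0$. Then $\|Bx-\xi e\|\le\xi^3$, so
$$f:=Bx/\sqrt{x^\top Bx}=e+O(\xi).$$
The matrix $B-ff^\top$ is positive semidefinite and annihilates $x$. Its $e_0$ column therefore has norm $O(\xi)$. Set that row and column to zero, and call the result $U$. Then $U\succeq0$ and $\|B-ee^\top-U\|_*=O(\xi)$. By (C.2), $\operatorname{tr}U\le r$ for small $\xi$. Lemma C.2(i) now gives $\bar F(B)\ge f_0+10\zeta$. This number is negative, so the bound also holds when $\bar F(B)>0$.

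*Passing to program (3).* For $b>0$,
$$\Delta(B+bI)^{-1}\Delta=(B+bI)-2(B^*+bI)+(B^*+bI)(B+bI)^{-1}(B^*+bI).$$
Hence $\bar F$ is the sum of an affine function, eight terms $\operatorname{tr}(W_k(B+k\delta I)^{-1})$ with $W_k\succeq0$, and $\operatorname{tr}(M_+B^2)-\operatorname{tr}(M_-B^2)$. Here
$$M_+=c\,ee^\top+\Lambda\xi^{-6}xx^\top,\qquad M_-=(1+2c)\Pi_0.$$
Uniformly over $\operatorname{tr}B\le2$,
$$\pm B^2=t^3(B\pm tI)^{-1}\mp t^2I+tB+O(1/t).$$
Choose $t\ge\max\{4,2/\nu_0\}$ large enough. Then $\bar F$ is within $\zeta$ of a known constant plus a function $\Phi$ as in Lemma C.3, with poles $-\delta,\dots,-8\delta,-t,t$.

Apply Lemma C.3 with $\varsigma$ small enough. We obtain data with $\lambda=1$, $g=1/t$ and $\|\hat\Upsilon\|_{\rm op}\le1+\nu_0/2$, together with a computable number $a'$, such that
$$\Psi^\star(\omega)\le a'\ \text{ if the clique exists},\qquad\Psi^\star(\beta\omega)\ge a'+3\varsigma^2\zeta\ \text{ otherwise}.$$
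The dimensions, the entries and the inverse of the gap are all polynomially bounded. The diagonal matrix $\hat\Gamma$ is rational, with a polynomially bounded common denominator.

Finally, rescale $\Theta$ so that $\omega=1$, and round $\hat\Upsilon$ to sufficiently fine inverse polynomial precision. Multiplying the objective by a suitable polynomially bounded integer gives an instance of the stated form. ∎

## Appendix D. Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Keep $\mathsf A$, $N$ and $m$ from Appendix C. We may assume that $\beta$ is an integer. Let $\eta=1/(8\beta N)$, and take
$$\hat\Gamma=\mathbf 1\mathbf 1^\top-\eta\mathsf A,\qquad\hat\Upsilon=2\cdot\mathbf 1,\qquad\lambda=1,\qquad\omega=2,\qquad\theta^*=2e_1.$$
Then $\nu\le2\eta N\le1/4$ and $\chi\le2\eta\le1/4$.

Let $x=\mathbf 1^\top\theta$ and $y=\|\theta\|_1$, so that $|x|\le y\le2\beta$. By (C.1), $\theta^\top\mathsf A\theta\le my^2$. The function $y-\eta my^2/2$ is increasing on $[0,2\beta]$. The objective is therefore at least
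$$\tfrac12(1-\eta m)x^2-2x+|x|\ge-\frac1{2(1-\eta m)}.$$
Equality holds for a nonnegative vector that is uniform on a maximum clique and has $\ell_1$ norm $1/(1-\eta m)\le2$. So the optimal value is the same at radii $\omega$ and $\beta\omega$, and distinct clique numbers give values at least $\eta/(2N^2)$ apart. Scaling to integers completes the reduction. ∎

*Proof of Corollary 1.* By (11), $g\le\varepsilon_n$ and $\|\hat\Upsilon-\hat\Gamma\Theta^*\|_{\rm op}\le(1+\omega)\varepsilon_n$. So condition (a) of Theorem 1 holds.

Let $\Delta=\Theta^t-\Theta^*$. With $\delta_t$ as in Appendix A, the inequality $\Psi(\Theta^t)\le\Psi(\Theta^*)+\delta_t$ gives
$$\langle\hat\Gamma\Delta,\Delta\rangle\le\tfrac\lambda2\|\Delta\|_*+2\lambda\big(\|\Theta^*\|_*-\|\Theta^t\|_*\big)+2\delta_t.$$
Also $\langle(\Sigma_x-\hat\Gamma)\Delta,\Delta\rangle\le2\omega\varepsilon_n\|\Delta\|_*\le\frac\lambda2\|\Delta\|_*$. Add the two bounds, and use $\|\Delta\|_*\le\|\Theta^t\|_*+\|\Theta^*\|_*$ together with (8). ∎

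## References

1. A. Agarwal, S. Negahban, M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40 (2012).
2. D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, U. Vazirani. Local tests of global entanglement and a counterexample to the generalized area law. *FOCS* (2014).
3. A. Beck. Quadratic matrix programming. *SIAM J. Optim.* 17 (2007).
4. A. Datta, H. Zou. CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* 45 (2017).
5. A. Del Pia. Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386.
6. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer (1988).
7. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML* (2013).
8. V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23 (2017).
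9. X. Li, D. Wu. Low-rank matrix estimation via nonconvex optimization methods in multi-response errors-in-variables regression. arXiv:2012.05432.
10. X. Li, D. Wu. Low-rank matrix estimation via nonconvex spectral regularized methods in errors-in-variables matrix regression. Preprint (2024).
11. P.-L. Loh, M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40 (2012).
12. P.-L. Loh, M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16 (2015).
13. P.-L. Loh, M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45 (2017).
14. J. J. Moré, D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Statist. Comput.* 4 (1983).
15. T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17 (1965).
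16. B. Recht, M. Fazel, P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52 (2010).
17. M. Rosenbaum, A. B. Tsybakov. Sparse recovery under matrix uncertainty. *Ann. Statist.* 38 (2010).
18. D. B. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Program.* 62 (1993).
19. M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint.* Cambridge University Press (2019).
20. J. Wu, Z. Zheng, Y. Li, Y. Zhang. Scalable interpretable learning for multi-response error-in-variables regression. *J. Multivariate Anal.* 179 (2020).
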